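# THE NUMBER OF LINEAR SOLVES NEEDED TO MINIMIZE A QUADRATIC OVER A SPHERE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sequential subspace method and the Rayleigh quotient iteration solve shifted linear systems and converge superlinearly near a solution. We determine, up to constant factors, how many such solves are needed globally. An $n\times n$ symmetric matrix is accessed only through products and exact solves with real shifts, and the data have norm at most one. A randomized method must minimize a possibly nonconvex quadratic over the unit sphere to within $\epsilon$ with probability $2/3$. When $L=\log(1/\epsilon)$ lies between a large constant and a small power of $n$, the optimal number of products and solves has order $L\log n$. If each solve also reveals the inertia of the shifted matrix, the order is $\sqrt{\log n}+L/\log(2+L/\log n)$. If only a fixed number $s$ of distinct shifts is allowed, and $\epsilon$ is small but at least a small negative power of $n$ (both depending on $s$), the order is $\epsilon^{-1/(2s+2)}\log n$. The upper bounds are attained by subspace methods, and the lower bounds hold for all adaptive randomized methods in this model.

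**Key words.** trust region subproblem, sequential subspace method, inverse iteration, inertia, rational Krylov space, oracle complexity

**AMS subject classifications.** 90C20, 65F15, 65Y20

## 1. Introduction.

Our subject is the cost of a global solution to the problem

$$\text{minimize } f(x)=x^{\mathsf T}Ax-2b^{\mathsf T}x\quad\text{subject to }\|x\|=1,\tag{1.1}$$

where $A$ is a symmetric $n\times n$ matrix, possibly indefinite. This is the boundary case of the trust region subproblem. For $b=0$, it asks for the smallest eigenvalue $\lambda_1$ of $A$ and an eigenvector. We scale the data so that $\|A\|\le1$ and $\|b\|\le1$, write $f^*$ for the minimum, and put $L=\log(1/\epsilon)$, where $\epsilon$ is the error allowed in the cost.

The complexity is understood when $A$ is available only through products. Carmon and Duchi [3], building on Kuczyński and Woźniakowski [11], show that a randomized form of the Lanczos approach of Gould et al. [8] needs $O(\epsilon^{-1/2}\log n)$ products. Simchowitz, El Alaoui, and Recht [14] give a matching lower bound for the eigenproblem in high dimension. Related lower bounds for products appear in [1, 4, 5].

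Methods designed for high accuracy also solve systems with the matrix $A+\mu I$. Hager's sequential subspace method (SSM) [9] minimizes $f$ over a small subspace containing a sequential quadratic programming (SQP) iterate. He proves local quadratic convergence, including for degenerate problems with multiple solutions, with constants that depend on the problem. Hager and Park [10] prove global convergence when each subspace contains the iterate, the gradient, and an eigenvector for $\lambda_1$.

The known bounds that are free of spectral gaps are much weaker than the local theory suggests. Bisection on the multiplier takes $O(L)$ tests of positive definiteness; see Vavasis and Zippel [15]. The shift-and-invert search of Garber et al. [7] needs no tests, but uses on the order of $L\log n$ solves. Ye's combination of bisection with Newton's method [16] takes only $O(\log L)$ solves once $\lambda_1$ has been located accurately.

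Two questions arise from [9]. The first is whether any choice of shifts and subspaces makes the fast local convergence global. The second comes from the safeguard in [9, section 4.2], which tries to keep $A+\mu I$ positive definite without testing it: how much would such a test be worth?

We answer both, for numbers of solves $T$ between a large multiple of $\log n$ and a small power of $n$. Without a test, the best possible worst-case error is

$$\exp\big(-\Theta(T/\log n)\big).$$

With a test, it is

$$\big((\log n)/T\big)^{\Theta(T)}.$$

Thus the optimal global rate is linear in the first case. In the second it is factorial, which is faster than bisection but slower than any order greater than one. We also find the exact exponent of $1/\epsilon$ when the number of factorizations is fixed. To our knowledge, the factorial rate and these lower bounds for methods that use solves are new.

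Section 2 states the results, and section 3 gives the algorithms. Section 4 reduces an arbitrary method to one that observes only spectral data, and section 5 constructs the hard spectra.

## 2. Counting solves.

The vector $b$ is known. A *query* to $A$ is either a product $Av$ or a *solve*. In a solve, the method supplies a real $\mu$ and a vector $v$, and receives $(A+\mu I)^{-1}v$ or a report that the matrix is singular. A solve *with inertia* also returns the numbers of negative, zero, and positive eigenvalues of $A+\mu I$.

The queries and the output may be arbitrary measurable functions of the earlier answers and a random seed. Arithmetic is exact, and only queries are counted. A method *has accuracy $\epsilon$* if, for every $A$ and $b$ of norm at most one, it returns with probability at least $2/3$ a unit vector $x$ with $f(x)\le f^*+\epsilon$.

When its linear systems are nonsingular, the SQP iterate of [9] is $(A+\mu_kI)^{-1}(b-\nu x_k)$ for a scalar $\nu$. Hence an SSM iteration with exact solves costs a bounded number of queries. The same is true of a Rayleigh quotient step, a rational Krylov step with a real pole, and a Newton step for the secular equation.

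Let $T_{\rm sol}(n,\epsilon)$ and $T_{\rm in}(n,\epsilon)$ be the least numbers of queries that give accuracy $\epsilon$ without and with inertia, respectively. The symbol $\asymp$ denotes equality up to constant factors.

**THEOREM 2.1.** *There are absolute constants $c>0$ and $L_0$ such that, for $L_0\le L\le n^c$,*

$$T_{\rm sol}(n,\epsilon)\asymp L\log n,\tag{2.1}$$

$$T_{\rm in}(n,\epsilon)\asymp\sqrt{\log n}+\frac{L}{\log(2+L/\log n)}.\tag{2.2}$$

*The upper bounds are attained by methods that store a bounded number of vectors. The method for (2.2) uses the inertia only to test positive definiteness.*

A factorization can be reused, so it is also natural to limit the number of distinct shifts.

**THEOREM 2.2.** *For each integer $s\ge0$, there is $c(s)>0$ with the following property. If $n^{-c(s)}\le\epsilon\le c(s)$, then the least number of queries that gives accuracy $\epsilon$ with at most $s$ distinct, adaptively chosen shifts is*

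$$\asymp\ \epsilon^{-1/(2s+2)}\log n,$$

*with constants depending only on $s$. This holds with or without inertia.*

The case $s=0$ is the known result for products.

All our lower bounds use $b=0$. Excluding degenerate problems would not avoid them, since a random $b$ of norm $\epsilon$ makes the problem nondegenerate and changes $f$ by at most $2\epsilon$.

Below, $C$ denotes an absolute constant whose value may change.

## 3. Subspace methods; upper bounds.

It suffices to obtain error $C\epsilon$, since $\epsilon$ can then be rescaled. Fix a unit eigenvector $\phi$ for $\lambda_1$. A uniformly random unit vector $v_0$ satisfies

$$(\phi^{\mathsf T}v_0)^2\ge1/(100n)\tag{3.1}$$

with probability at least $0.9$. We assume (3.1) throughout this section. When it fails, the method is simply stopped at its query limit.

### 3.1. The two-dimensional step.

The following is a form of the hard-case step of Moré and Sorensen [12].

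**LEMMA 3.1.** *Let $\|v\|=1$, $\sigma=v^{\mathsf T}Av$, and $\|x\|\le1$. The minimum of $f$ over the unit vectors in $\operatorname{span}(x,v)$ is at most*

$$F(x)=f(x)+\sigma(1-\|x\|^2).$$

*If $(A+\mu I)x=b$ with $A+\mu I$ positive semidefinite, then*

$$F(x)-f^*\le(\sigma+\mu)(1-\|x\|^2).\tag{3.2}$$

*Proof.* The roots $t$ of $\|x+tv\|^2=1$ have product $\|x\|^2-1\le0$. Hence they carry a probability distribution with mean zero, whose second moment is $1-\|x\|^2$. The mean of $f(x+tv)$ is then $F(x)$. For (3.2), note that $x$ minimizes $f+\mu\|\cdot\|^2$, so $f(x)+\mu\|x\|^2\le f^*+\mu$. ∎

The next lemma uses Ye's technique [16].

**LEMMA 3.2.** *Given $\mu_0>-\lambda_1$ and a unit vector $v$ with $v^{\mathsf T}Av+\mu_0\le\epsilon$, error $4\epsilon$ can be reached with $O(\log L)$ further queries.*

*Proof.* Put $x(\tau)=(A+(\mu_0+\tau)I)^{-1}b$. If $\|x(\epsilon)\|\le1$, apply Lemma 3.1. Otherwise the convex decreasing function $\psi(\tau)=\|x(\tau)\|^2-1$ has a root $\tau^*\in(\epsilon,1]$. Bisection on $\log\tau$ finds $\tau_0\le\tau^*\le4\tau_0/3$ in $O(\log L)$ solves.

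Expansion in eigenvectors shows that $\psi''$ decreases and $\psi''\le3|\psi'|/\tau$. The Newton iterates from $\tau_0$ therefore increase to $\tau^*$ and satisfy

$$\tau^*-\tau_{k+1}\le\frac{3}{2\tau_0}(\tau^*-\tau_k)^2.$$

Each step costs two solves, and $\tau^*-\tau_k\le2^{-2^k}$. After $O(\log L)$ steps, $\tau=\tau_k+\epsilon$ lies in $[\tau^*,\tau^*+\epsilon]$. Then $1-\epsilon/\tau\le\|x(\tau)\|\le1$, and (3.2) gives error at most $(\epsilon+\tau)2\epsilon/\tau\le4\epsilon$. ∎

### 3.2. The eigenvector estimate.

For $b=0$, the normalized SQP step is a step of inverse iteration. The factorial rate comes from the fact that such a step either leaves a small error or increases the component along $\phi$.

**LEMMA 3.3.** *Let $d=\lambda_1+\mu>0$, let $\|v\|=1$, and let $v'$ be the normalization of $(A+\mu I)^{-1}v$. With $e(v)=v^{\mathsf T}Av-\lambda_1$, we have $e(v')\le e(v)$ and*

$$(\phi^{\mathsf T}v')^2\ge\big(1+2e(v')/d\big)(\phi^{\mathsf T}v)^2.$$

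*Proof.* The step multiplies the spectral weights of $v$ by a decreasing function, so their mean cannot increase. Put $H=A-\lambda_1I$ and $u=(I+H/d)^{-1}v$. Then $v'=u/\|u\|$, $\phi^{\mathsf T}u=\phi^{\mathsf T}v$, and

$$1=\|(I+H/d)u\|^2\ge\|u\|^2\big(1+2e(v')/d\big).\qquad∎$$

ALGORITHM 1 (parameters $R\ge2$ and $k\ge1$).

> $\mu=2$, $v=v_0$
> repeat
> &emsp; do $k$ times: $v\leftarrow(A+\mu I)^{-1}v$, $\ v\leftarrow v/\|v\|$
> &emsp; $\sigma=v^{\mathsf T}Av$
> &emsp; $\mu'=-\sigma+(\sigma+\mu)/R$
> &emsp; if $A+\mu'I$ is positive definite, $\mu\leftarrow\mu'$
> until $\sigma+\mu\le\epsilon$
> finish by Lemma 3.2

END ALGORITHM 1

The quantity $\sigma+\mu=e+d$ starts at most 3 and never increases. It is divided by $R$ whenever $\mu'$ is accepted, so there are $O(1+L/\log R)$ acceptances.

A rejection means $e\ge(e+d)/R$. By Lemma 3.3, that pass has multiplied $(\phi^{\mathsf T}v)^2$ by at least $(1+2/R)^k$. This weight never decreases and cannot exceed one.

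For $R=2$ and $k>\log_2(100n)$, (3.1) makes rejection impossible. The test can then be omitted, and we obtain the upper bound in (2.1). This variant is essentially the search in [7].

For $k=1$, there are at most $R\log(100n)$ rejections, and the cost is

$$O(L/\log R+R\log n+\log L).$$

When $L\ge\log n$, the choice $R=2+\sqrt{L/\log n}$ gives the upper bound in (2.2).

When $L<\log n$, put $L'=\max\{L,\sqrt{\log n}\}$ and $\eta=\exp(-L')$. Bisection with $O(L')$ tests finds $\mu$ with $0<d\le\eta^2/2$. Take $k=\lceil\log(100n)/L'\rceil=O(L')$ steps of inverse iteration from $v_0$. Lemma 3.3 gives $(1+2e/d)^k\le100n$, whence $e\le d/(2\eta)$ and $e+d\le\eta\le\epsilon$. Lemma 3.2 completes the upper bound in (2.2).

### 3.3. Few factorizations.

Here we chain the spectral transformations of Ericsson and Ruhe [6]. Put

$$\rho=\epsilon^{1/(s+1)},\qquad k=\lceil C\rho^{-1/2}\log(n/\epsilon)\rceil.$$

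Stage 0 forms the Krylov spaces of degree $k$ generated by $A$ from $v_0$ and from $b$. Stage $j$, for $1\le j\le s$, does the same with $(A+\mu_jI)^{-1}$. Here $\mu_j=2\rho^j-\sigma_{j-1}$, and $\sigma_j$ is the least Ritz value of $A$ on the space generated from $v_0$ in stage $j$. Finally, $f$ is minimized over the unit vectors in the sum $\mathcal S$ of all these spaces. The cost is $O((s+1)k)$ queries.

We show by induction that $\sigma_j-\lambda_1\le\rho^{j+1}$. For $j\ge1$, the preceding case gives $d_j=\lambda_1+\mu_j\in[\rho^j,2\rho^j]$. Put $X_0=I-(A-\lambda_1I)/2$ and $X_j=d_j(A+\mu_jI)^{-1}$. Then $X_j\phi=\phi$, and eigenvalues of $A$ above $\lambda_1+\rho^{j+1}/2$ correspond to eigenvalues of $X_j$ in $[0,1-\rho/5]$.

A scaled Chebyshev polynomial $p$ of degree $k$ has $p(1)=1$ and $|p|\le\epsilon/(20\sqrt n)$ on that interval. By (3.1), the Rayleigh quotient of $p(X_j)v_0$ is at most $\lambda_1+\rho^{j+1}/2+\epsilon^2/2$. This proves the claim. In particular, $\mathcal S$ contains a unit vector $v$ with $\sigma\le\lambda_1+\epsilon$.

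Let $x^*$ solve (1.1). Its multiplier satisfies $(A+\mu^*I)x^*=b$ and $0\le\lambda_1+\mu^*\le1$; see [9, section 2]. Put $\mu=\mu^*+\epsilon$, $\delta=\lambda_1+\mu\in[\epsilon,2]$, and $x=(A+\mu I)^{-1}b$. Then $1-\epsilon/\delta\le\|x\|\le1$, so (3.2) gives $F(x)\le f^*+4\epsilon$.

Choose $j\le s$ with $\delta\in[\rho^{j+1},2\rho^j]$. Precondition $A+\mu I$ by $A+\mu_jI$, or by $I$ if $j=0$. The resulting symmetric matrix has condition number $O(1/\rho)$. Chebyshev iteration therefore yields $\tilde x\in\mathcal S$ with $\|\tilde x-x\|\le\epsilon$.

Since $F$ is 6-Lipschitz on the unit ball, Lemma 3.1 applied to $\tilde x/(1+\epsilon)$ gives error at most $16\epsilon$. This proves the upper bound in Theorem 2.2.

## 4. Reduction to spectral data.

For products, Chewi et al. [4] reduce adaptive methods on a randomly rotated matrix to block Krylov data, which they analyze by a Gaussian approximation. We follow that plan, but must allow poles that are chosen adaptively.

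Let $D$ be diagonal with $\|D\|\le1$, let $Z$ be an $n\times T$ standard Gaussian matrix, and put

$$\Gamma(g)=Z^{\mathsf T}g(D)Z.$$

A *spectral procedure* has $T$ steps. In step $t$, it names $z_t\in\mathbf R\cup\{\infty\}$. For finite $z_t$, it learns whether $z_t$ is an eigenvalue and, if inertia is allowed, the inertia of $D-z_tI$. It then learns $\Gamma$ on the space

$$\mathcal G_t=\{P/Q_t^2:\deg P\le2t\}.$$

Here $Q_t(\lambda)$ is the product of $\lambda-z_i$ over those $i\le t$ for which $z_i$ is finite and not an eigenvalue. These spaces increase with $t$. At the end, the procedure outputs a number $\sigma$.

**LEMMA 4.1.** *Suppose that $n\ge2T$ and that a method has accuracy $\epsilon$ with $T-1$ queries. Then there is a randomized spectral procedure that, for every $D$, achieves $|\sigma-\lambda_1(D)|\le\epsilon$ with probability at least $2/3$. It obeys the same restrictions on inertia and distinct shifts. Whatever data it receives, its output has the form*

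$$\sigma=\sum_{i,k}\Gamma(\lambda r_ir_k)_{ik}\tag{4.1}$$

*for some real rational functions $r_i$.*

*Proof.* Run the method with $b=0$ and $A=U^{\mathsf T}DU$, where $U$ is a Haar orthogonal matrix. Add a final product to evaluate $\sigma=x^{\mathsf T}Ax$. Put $z_t=-\mu_t$ for a solve and $z_t=\infty$ for a product.

We sample $U$ gradually. At each moment it has been specified on a subspace $E$ spanned by queries and answers. Conditional on the history, it is a Haar isometry from $E^\perp$ to $(UE)^\perp$. This property persists when we reveal the image or preimage of a vector determined by the history.

If the query $v_t$ has a nonzero component in $E^\perp$, take the image of its direction to be the normalized projection of the fresh column $Z_t$ on $(UE)^\perp$, and enlarge $E$. The image of the answer is $(D-z_tI)^{-1}Uv_t$ or $DUv_t$. Its component in $UE$ has a known preimage. The preimage of its other component has the same length and a uniformly random direction in $E^\perp$, which we sample independently. Then we enlarge $E$ again. A singular solve produces no answer vector.

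By induction, after step $t$ the image of each vector of $E$ has a known representation $\sum_{i\le t}r_i(D)Z_i$, with $r_i=P_i/Q_t$ and $\deg P_i\le t$. To generate the answers, we need only inner products of such vectors. These are sums of entries of $\Gamma(g)$ with $g\in\mathcal G_t$.

A spectral procedure can therefore reproduce the law of the run, and the final inner product has the form (4.1). If inconsistent data make the simulation impossible, let the procedure name $\infty$ from then on and output zero. ∎

Partition the diagonal of $D$ into groups of equal entries. Then

$$\Gamma(g)=\sum_\xi g(\xi)M_\xi,\tag{4.2}$$

where the sum is over groups. The $M_\xi$ are independent $T\times T$ Wishart matrices whose degrees of freedom are the group sizes.

Let $G$ be a symmetric $T\times T$ matrix with density proportional to $\exp(-\|G\|_F^2/4)$. We need only a crude form of the Gaussian approximation in [2].

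**LEMMA 4.2.** *If $M$ is Wishart with $m\ge2$ degrees of freedom and $|m'-m|\le1$, then the total variation distance between $M$ and $m'I+\sqrt{m'}\,G$ is at most $CT^2m^{-1/5}$.*

*Proof.* We may assume that $T^2m^{-1/5}$ is small. Put $X=(M-m'I)/\sqrt{m'}$. Both $\|X\|_F^2$ and $\|G\|_F^2$ have mean $O(T^2)$. Hence each matrix lies outside the Frobenius ball of radius $m^{1/10}$ with probability $O(T^2m^{-1/5})$.

Inside this ball, the log density of $X$ is, up to an additive constant,

$$\frac{m-T-1}{2}\log\det\Big(I+\frac X{\sqrt{m'}}\Big)-\frac{\sqrt{m'}}2\operatorname{tr}X=-\frac{\|X\|_F^2}4+O(T^2m^{-1/5}).$$

Normalizing the two densities gives the result. ∎

Next we show that large groups conceal other eigenvalues. Select $N$ groups of size $m$, at *nodes* $\xi_1,\dots,\xi_N$, and write $\|g\|_\xi^2=\sum_i g(\xi_i)^2$. Fix $D$ and the matrices $M_\xi$ of all other groups. Designate some of those groups as *hidden*, and let $\Delta(g)$ be their contribution to (4.2).

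In the *blind run*, the procedure receives $\Gamma-\Delta$ in place of $\Gamma$, while reports of singularity and inertia remain truthful. Call step $t$ *safe* if

$$\|\Delta(g)\|_F\le m^{2/5}\|g\|_\xi\quad\text{for all }g\in\mathcal G_t.\tag{4.3}$$

**LEMMA 4.3.** *Stop the true and blind runs immediately after $z_t$ is named in the first unsafe step, if there is one. The laws of the resulting records differ in total variation by at most $CNT^2m^{-1/10}$.*

*Proof.* By Lemma 4.2, we may replace the $N$ selected matrices by independent copies of $mI+\sqrt m\,G$.

Orthonormalize the increasing spaces $\mathcal G_t$ in $\|\cdot\|_\xi$ as they appear, obtaining $g_1,g_2,\dots$. At a safe step, a function of zero seminorm has $\Delta(g)=0$, and it gives the same fixed answer in both runs. By orthogonality, $\Gamma(g_k)$ is conditionally Gaussian given the past, with variance $2m$ in each Frobenius coordinate. Its means in the two runs differ by $\Delta(g_k)$.

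The relative entropy is thus the expectation of $\sum_k\|\Delta(g_k)\|_F^2/(4m)$. Since $\Delta$ has rank at most $T^2$, (4.3) bounds this sum by $T^2m^{-1/5}/4$. Pinsker's inequality completes the proof. ∎

## 5. Hard spectra; lower bounds.

In each case we construct a random $D$ on which every procedure supplied by Lemma 4.1 succeeds with probability less than $2/3$. We may pad a procedure with unused steps. The hypotheses of the theorems allow us to assume that $n$ and $L$ are large, and that $T$ and $L$ are at most any prescribed small power of $n$. The errors in Lemmas 4.2 and 4.3 will then be as small as we please.

### 5.1. Solves without inertia.

Let $D$ have $N>2T$ groups of size $m=\lfloor\sqrt n\rfloor$ at distinct nodes in $[0,1]$. Add one hidden eigenvalue $-d<0$, and fill the remaining positions with zeros. Then $\Delta(g)=g(-d)\zeta\zeta^{\mathsf T}$, where $\zeta^{\mathsf T}$ is a row of $Z$. With probability at least $0.99$, we have $\|\zeta\|^2\le100T$.

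Given a complete sequence $z_1,\dots,z_T$, let $K$ be the sum of the squares of a $\|\cdot\|_\xi$-orthonormal basis of $\mathcal G_T$. Then

$$g(\lambda)^2\le K(\lambda)\|g\|_\xi^2\quad(g\in\mathcal G_T),\qquad K(\xi_i)\le1.$$

Consequently, all steps are safe if $\|\zeta\|^2\le100T$ and

$$K(-d)\le2n^{1/4}.\tag{5.1}$$

The function $K$ has at most $8T$ finite zeros and poles in total. Moreover, $(K-2)Q_T^4$ is a polynomial of degree at most $4T$ that is negative at every node. Hence

$$K<2\ \text{ throughout all but at most $4T$ of the gaps between nodes.}\tag{5.2}$$

Now take $T=\lfloor L\log n/1000\rfloor$ and the nodes $e^{-i/T}$, $0\le i\le\lceil TL/2\rceil$. Give $d$ the distribution proportional to $d\lambda/\lambda$ on $[\sqrt\epsilon,1]$. This interval has logarithmic measure $L/2$.

We use the inequality behind Newman's lower bound for rational approximation [13]:

$$\int_0^\infty\left|\log\left|\frac{\lambda+z}{\lambda-z}\right|\right|\frac{d\lambda}\lambda\le\frac{\pi^2}2\qquad(z\in\mathbf C).$$

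Indeed, for fixed $|z|>0$ the integrand is largest when $z$ is real, and then the integral equals $\pi^2/2$. Factoring $K$ gives

$$\int_0^\infty|\log K(-\lambda)-\log K(\lambda)|\,\frac{d\lambda}\lambda\le4\pi^2T.$$

The exceptional gaps in (5.2) have logarithmic measure at most 4. Therefore (5.1) fails on a subset of $[\sqrt\epsilon,1]$ of logarithmic measure at most $4+16\pi^2T/\log n$.

Fix $Z$ and the seed. Without inertia, the blind run is the same for all $d$, apart from the finitely many values for which it names $-d$. Its output is within $\epsilon$ of $-d$ on a set of logarithmic measure at most $2\sqrt\epsilon$. By Lemma 4.3, the true success probability is at most

$$0.01+\frac{4+16\pi^2T/\log n+2\sqrt\epsilon}{L/2}+CNT^2m^{-1/10}<\frac23.$$

This proves the lower bound in (2.1).

### 5.2. Inertia; dependence on the dimension.

Use the same construction with $T=\lfloor\sqrt{\log n}/10\rfloor$, with $8T+1$ equally spaced nodes in $[0,1]$, and with $d$ uniform on $[1/2,1]$.

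Fix one function $K$, and let $\lambda$ be uniform on $[0,1]$ and independent of $d$. The ratio $K(-d)/K(\lambda)$ is a product of at most $8T$ factors $|(d+z)/(\lambda-z)|^{\pm1}$. Each is bounded by $1+2/|\lambda-z|$ or by $1+2/|d+z|$, so its square root has mean at most $C$. Hölder's inequality gives

$$\mathbf E\,\big(K(-d)/K(\lambda)\big)^{1/(16T)}\le C.$$

By (5.2), $K(\lambda)<2$ with probability at least $1/2$. Thus (5.1) fails with probability at most $Cn^{-1/(64T)}$.

For fixed $Z$ and seed, and apart from finitely many $d$, the blind run depends on $d$ only through the $T$ comparisons of $z_t$ with $-d$. At most $2^T$ functions $K$ occur. The probability of an unsafe step is therefore at most $0.01+C2^Tn^{-1/(64T)}$, which is less than $0.02$ for large $n$.

In the blind run, all eigenvalues contributing to the data are nonnegative, so (4.1) and (4.2) give $\sigma\ge0$. Success requires $\sigma<0$. Lemma 4.3 now shows that $T_{\rm in}$ is at least a constant multiple of $\sqrt{\log n}$.

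### 5.3. Inertia; dependence on the accuracy.

We encode a string of digits in $\lambda_1$ and randomize the multiplicities. Although the answers are exact real numbers, a volume count will show that a query is worth only a bounded number of digits.

*The spectrum.* For a large absolute constant $C_0\ge144$, put

$$a=\min\Big\{1,\frac{\log n}{2L}\Big\},\quad B=\lceil C_0/a\rceil,\quad R=12B,\quad J=\Big\lfloor\frac L{\log R}\Big\rfloor,\quad\delta_j=R^{-j}.$$

For large $L_0$, the number $J$ is large and has order $L/\log(2+L/\log n)$. Also $\delta_J\ge\epsilon$. We show that $T\le J/18-1$ steps do not suffice.

Choose independent uniform digits $\omega_1,\dots,\omega_J\in\{0,\dots,B-1\}$, and define

$$\xi_0=0,\qquad\xi_j=\xi_{j-1}-(1+\omega_j/B)\delta_j,\qquad I_j=[\xi_j,\xi_{j-1}].$$

Then $\delta_j\le|I_j|\le2\delta_j$ and $\xi_{j-1}-\xi_J\le3\delta_j$. Two strings that first differ at position $j$ give values of $\xi_J$ at least $10\delta_{j+1}$ apart. Hence

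$$\text{a point within $4\delta_{j+1}$ of $\xi_J$ determines }\omega_1,\dots,\omega_j.\tag{5.3}$$

Independently, choose $W=(W_1,\dots,W_J)$ uniformly from the box

$$\mathcal B=\prod_{j=1}^J\big[e^{-aj},\,(1+a/2)e^{-aj}\big].$$

Put $W_0=1$, $W_{J+1}=0$, and $w_j=W_j-W_{j+1}$. Give $\xi_j$ the multiplicity $\lfloor nW_j\rfloor-\lfloor nW_{j+1}\rfloor$. These multiplicities sum to $n$, and each is within one of $nw_j\ge a\sqrt n/2\ge n^{1/3}$. In particular, $\lambda_1(D)=\xi_J$.

*Scalar data.* By Lemma 4.2, at a small cost in total variation, replace each $M_{\xi_j}$ by $nw_jI+\sqrt{nw_j}\,G_j$, with independent $G_j$. Given $\omega$ and $W$, the map $\Gamma$ is now a Gaussian process. Its mean and covariance on $\mathcal G_t$ are determined by the numbers

$$\sum_{j=0}^Jw_jg(\xi_j)=g(0)-\sum_{j=1}^JW_j\big[g(\xi_{j-1})-g(\xi_j)\big],\qquad g=\frac P{Q_t^4},\quad\deg P\le4t.\tag{5.4}$$

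A procedure that is told these numbers can sample each new observation of $\Gamma$ from its conditional law. It therefore suffices to treat procedures that receive only (5.4) and the inertia. After fixing the seed, we may assume that the procedure is deterministic.

*The depth reached.* Regard the output as a last point $z_{T+1}$. Let $\ell_t$ be the least $\ell\ge1$ with $|z_t-\xi_J|\ge4\delta_\ell$, allowing $\ell_t=\infty$. Define

$$h_0=0,\qquad h_t=\max\{h_{t-1},\ell_t\}+7.$$

Let $\tau$ be the first $t$ with $h_t>J$. Success implies $\ell_{T+1}>J$, and hence $\tau\le T+1$.

For $t<\tau$, we construct a set $S_t\subset\{1,\dots,h_t\}$ of $5t$ indices whose intervals contain none of $z_1,\dots,z_t$. Start with $S_0=\emptyset$. At step $t$, delete the at most two indices whose intervals contain $z_t$. Then add as many of $h_t,h_t-1,\dots,h_t-6$ as needed. Every interval with index at least $h_t-6$ avoids $z_1,\dots,z_t$, by the definition of $h_t$.

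For $j\in S_t$ or $j>h_t$, define

$$\Lambda_j^t(P)=\int_{I_j}\frac{P(\lambda)}{Q_t(\lambda)^5}\,d\lambda,\qquad\deg P<5t.$$

The functionals with $j\in S_t$ form a basis of the dual space, since a polynomial annihilated by all of them has a zero inside each of $5t$ intervals. For $i>h_t$, write

$$\Lambda_i^t=\sum_{j\in S_t}c^t_{ji}\Lambda_j^t,$$

and put $c^t_{ji}=0$ for $j\notin S_t$. Define a projection of $\mathbf R^J$ by

$$(\Pi_tW)_j=W_j+\sum_{i>h_t}c^t_{ji}W_i\quad(j\le h_t),\qquad(\Pi_tW)_j=0\quad(j>h_t).$$

Finally, define $y\in\mathbf R^J$ by $y_j=(\Pi_tW)_j$ for $h_{t-1}<j\le h_t$ and $t<\tau$, and by $y_j=W_j$ for $j>h_{\tau-1}$.

**LEMMA 5.1.** *Fix the sequence $h=(h_1,\dots,h_{\tau-1})$, where $\tau\le T+1$, and consider the pairs $(\omega,W)$ that produce it.*

(a) *For $t<\tau$, the entries $\omega_j$ and $y_j$ with $j\le h_t$ determine the first $t$ answers, and hence $z_{t+1}$.*

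(b) *For fixed $\omega$, the map $W\mapsto y$ is injective and preserves volume.*

(c) *The point $y$ lies in the box obtained by tripling $\mathcal B$ about its center.*

*Proof.* (a) The derivative of a function $g$ in (5.4) has the form $P/Q_t^5$ with $\deg P<5t$. Thus the right side of (5.4) is unchanged when $W$ is replaced by $\Pi_tW$. After this replacement, it involves only $\xi_0,\dots,\xi_{h_t}$.

The point $z_t$ lies outside $[\xi_J,\xi_{h_t}]$, so these same nodes determine its position in the spectrum. The inertia then involves only those $W_j$ with $z_t\in I_j$, and $\Pi_t$ leaves them unchanged. It remains to recover $\Pi_tW$.

The kernel of $\Pi_t$ consists of the vectors $X$ supported on $S_t\cup\{h_t+1,\dots,J\}$ with $\sum_jX_j\Lambda_j^t=0$. As $t$ increases, these supports shrink and the spaces of integrands grow. Hence $\ker\Pi_t\subset\ker\Pi_{t-1}$, so $\Pi_{t-1}\Pi_t=\Pi_{t-1}$. For $j\le h_{t-1}$, this identity reads

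$$(\Pi_tW)_j=(\Pi_{t-1}W)_j-\sum_{h_{t-1}<i\le h_t}c^{t-1}_{ji}y_i.$$

The coefficients here depend only on the earlier steps and on the digits through $h_t$. Part (a) follows by induction.

(b) Replace the blocks of $W$ by the blocks of $y$, one at a time. By (a), with $\omega$ fixed, the coefficients $c^t_{ji}$ are functions of the earlier blocks of $y$. The $t$th replacement therefore translates one block by a measurable function of the other blocks. Extend this function by zero where the earlier blocks are inconsistent with $h$. Each replacement is then a bijection that preserves volume, by Fubini's theorem.

(c) We claim that

$$|c^t_{ji}|\le CR^{j-i}\qquad(j\in S_t,\ \ h_{t-1}<j\le h_t<i),\tag{5.5}$$

with $C$ independent of $R$ and $t$.

Let $P_j$ be the member of the dual basis associated with $\Lambda_j^t$, and put $\psi=P_j/Q_t^5$, so that $c^t_{ji}=\int_{I_i}\psi$. The polynomial $P_j$ has one zero $\zeta_k$ inside each $I_k$, $k\in S_t\setminus\{j\}$, and no other zeros. Hence $\psi$ has one sign on $I_j$ and integral one there. Some $\alpha$ in the middle third of $I_j$ therefore satisfies $|\psi(\alpha)|\le3/\delta_j$.

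For $\beta\in I_i$, we have $|\beta-\alpha|\le3\delta_j$, and so

$$\frac{|\beta-\zeta_k|}{|\alpha-\zeta_k|}\le1+\frac{3\delta_j}{|\alpha-\zeta_k|}.$$

This is at most 10 for the at most seven indices $k\ge j-1$. For $k\le j-2$, it is at most $1+3R^{k+1-j}$, because $I_{k+1}$ separates $\alpha$ from $\zeta_k$.

For a pole $z_r$ with $r\le t$, we have $|\beta-z_r|\ge\delta_{\ell_r}$ and $j\ge h_t-6\ge\ell_r+1+t-r$. Thus

$$\frac{|\alpha-z_r|}{|\beta-z_r|}\le1+3R^{r-t-1}.$$

The product of all these bounds, with the pole factors raised to the fifth power, is at most an absolute constant. Hence $|\psi(\beta)|\le C/\delta_j$, which proves (5.5).

It follows that $|y_j-W_j|\le Ce^{-aj}/R$. For large $C_0$, this is at most the side length $(a/2)e^{-aj}$ of $\mathcal B$. ∎

*The count.* Fix $h$ and $y$, and count the strings $\omega$ that can produce them. Once the digits through $h_{t-1}$ are chosen, Lemma 5.1(a) determines $z_t$.

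If $t<\tau$ and $h_t-h_{t-1}>9$, then $\ell_t=h_t-7$ and $|z_t-\xi_J|<4\delta_{h_t-8}$. By (5.3), $z_t$ determines the digits through $h_t-9$. So each step $t<\tau$ leaves at most $B^9$ choices for its new digits.

At step $\tau$, either $h_{\tau-1}\ge J-6$ or $\ell_\tau\ge J-6$. In the latter case, $z_\tau$ determines the digits through $J-8$. Altogether, at most $B^{9(T+1)}$ strings are possible.

There are at most $2^J$ sequences $h$, and each string has probability $B^{-J}$. Integrating over $y$ and using Lemma 5.1(b) and (c), we obtain

$$\Pr(\tau\le T+1)\le2^J\,3^J\,B^{9(T+1)-J}\le\big(6/\sqrt B\big)^J\le2^{-J}.$$

Thus $T_{\rm in}$ is at least a constant multiple of $J$. Together with sections 3.2, 5.1, and 5.2, this proves Theorem 2.1.

### 5.4. Few factorizations.

We first record a standard growth estimate for rational functions.

**LEMMA 5.2.** *There are absolute constants $C$ and $\eta_0>0$ with the following property. Let $g$ be rational with at most $2T$ poles, counting multiplicity and infinity, whose finite poles are real and outside $[-2,3]$. For $N\ge CT^2$ equally spaced nodes in $[0,1]$ and $\eta\le\eta_0$,*

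$$\max_{[-\eta,0]}|g|\le2\exp(CT\sqrt\eta)\,\|g\|_\xi.$$

*Proof.* Let $\chi$ be the inverse Joukowski map from the complement of $[0,1]$ to the unit disk, with $\chi(\infty)=0$. The poles have images of modulus at most $1/9$. A complex $\lambda$ within distance $\eta$ of $[0,1]$ has $|\chi(\lambda)|\ge1-C\sqrt\eta$.

The Blaschke factor of each pole therefore has modulus at least $\exp(-C\sqrt\eta)$ at $\chi(\lambda)$. Multiplying $g$ by these factors and applying the maximum principle gives

$$|g(\lambda)|\le\exp(CT\sqrt\eta)\max_{[0,1]}|g|.$$

Cauchy's estimate with radius $\eta_0/T^2$ yields $|g'|\le CT^2\max_{[0,1]}|g|$ on $[0,1]$. For the stated number of nodes, it follows that $\max_{[0,1]}|g|\le2\|g\|_\xi$. ∎

For a small $\gamma=\gamma(s)>0$, put

$$\rho=\epsilon^{1/(s+1)},\quad B=10(s+1),\quad\eta=(10B+2)\rho,\quad T=\lfloor\gamma\rho^{-1/2}\log n\rfloor.$$

Choose independent uniform $\omega_1,\dots,\omega_{s+1}\in\{1,\dots,B\}$, and define

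$$\theta_0=0,\qquad\theta_j=\theta_{j-1}-10\omega_j\rho^j,\qquad\mathcal N_j=[\theta_j-2\rho^j,\ \theta_j+3\rho^j].$$

For small $\epsilon$, we have $\eta\le\eta_0$ and

$$\mathcal N_{j+1}\subset[\theta_j-\eta\rho^j,\theta_j]\subset\mathcal N_j.$$

Given $\theta_j$, the $B$ possible intervals $\mathcal N_{j+1}$ are disjoint.

Level $j$ of $D$, for $0\le j\le s$, consists of $N=\lceil CT^2\rceil$ equally spaced nodes in $[\theta_j,\theta_j+\rho^j]$. Each has multiplicity $m_j=\lfloor n^{4^{-j}/2}\rfloor$. Level $s+1$ is the simple eigenvalue $\lambda_1=\theta_{s+1}$. The remaining entries of $D$ equal one.

Let $y_1,\dots,y_s$ be the distinct finite points named by the procedure, in order of first use. Set any unused ones, as well as $y_{s+1}$, equal to the output. Success implies $y_{s+1}\in\mathcal N_{s+1}$. It therefore implies one of the events

$$E_j=\{y_i\notin\mathcal N_i\text{ for }i\le j,\ \ y_{j+1}\in\mathcal N_{j+1}\},\qquad0\le j\le s.$$

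Apply Lemma 4.3 with level $j$ as the nodes and all deeper levels hidden. With probability at least $1-1/B$, the traces of the hidden Wishart matrices sum to at most $2B(s+1)TNm_j^{1/4}$. In that case, as long as the named points avoid $\mathcal N_j$, Lemma 5.2 gives after rescaling

$$\|\Delta(g)\|_F\le4B(s+1)TN\,m_j^{1/4}\,n^{C\gamma\sqrt{10B+2}}\,\|g\|_\xi.$$

If $\gamma$ and $c(s)$ are small enough, the right side is at most $m_j^{2/5}\|g\|_\xi$, and the error in Lemma 4.3 is at most $1/B$. On $E_j$, every step completed before $y_{j+1}$ is named is then safe.

In the blind run, the answers do not depend on $\omega_{j+1}$ while the named points avoid $\mathcal N_j$. This includes the inertia, since the multiplicities are fixed and all hidden eigenvalues lie in $\mathcal N_j$. Hence $E_j$ has probability at most $1/B$ in the blind run, and at most $3/B$ in the true run.

The success probability is at most $3(s+1)/B=0.3$. This completes the proof of Theorem 2.2.

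*Remark.* The lower bounds concern methods that treat products and solves as black boxes. They do not cover operations that read the entries of $A$ or of its factors, such as the SSOR preconditioner of [9] or the use of the Cholesky factor in [12] to estimate a null vector. Some upper restriction on $L$ is necessary, since $n$ products determine $A$. We have not tried to find the largest admissible exponents $c$ and $c(s)$.
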